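# On the Best Case Complexity of Potential Reduction Algorithms with Separate Primal and Dual Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

The potential reduction algorithms of Ye, of Freund, and of Gonzaga and Todd change either the primal or the dual solution at each step. Their $O(\sqrt n L)$ iteration bound is known to be tight on special examples. We ask how fast an algorithm of this type can be on an arbitrary given linear program, when it may use any search directions. Suppose that the program and its dual are strictly feasible and that both parts of the optimal partition $(B,N)$ are nonempty. For the potential parameter $q=n+\nu$, $\nu>0$, put $w=(1+\nu/|B|)(1+\nu/|N|)$. We show that with line searches the least number of pairs of steps that reduce the duality gap to $\epsilon$ is $\log_w(1/\epsilon)+O(1)$. If steps may pass the minimum on their line, without increasing the potential, it is $\log_w\log(1/\epsilon)+O(1)$. The additive constants depend on the instance, the starting point and $\nu$. For $\nu\le n$, an exponential saving is possible even along the usual projected gradients, with step lengths that depend on the instance. We also give explicit lower bounds. In particular, for $q=n+\sqrt n$ and a Gaussian linear program of proportional dimensions, with high probability every such algorithm with line searches needs $\Omega(\sqrt n)$ steps just to halve the gap of the natural starting point.

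## 1 Introduction

Potential functions have guided interior point algorithms since the work of Karmarkar [9]. Ye [16] used the primal-dual potential of Tanabe [11] and Todd and Ye [13] to solve a linear program with $n$ variables and input size $L$ in $O(\sqrt nL)$ iterations. Freund [6] and Gonzaga and Todd [7] gave variants with the same bound. In all three algorithms a step moves either the primal or the dual solution. Their analysis needs only a constant decrease of the potential per step, so it permits line searches, and much of their appeal comes from this freedom.

Bertsimas and Luo [2] constructed an example on which these algorithms need $\Omega(\sqrt nL)$ steps of fixed length, and another on which Ye's algorithm needs as many with line searches. The journal version [3] treats line searches for several algorithms, on examples with network structure. They observed that one of their estimates, the one for Ye's dual step, holds for every linear program. This suggests the following questions.

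1. *Is a bad example needed at all? What is the smallest number of steps on a given linear program, or on a random one?*
2. *Could better search directions reduce this number?*
3. *Could the line search itself be the obstacle, so that steps which reduce the potential by less lead to faster convergence?*

Most lower bounds for interior point methods concern constructed instances. Examples are the $\Omega(n^{1/3})$ bound of Todd and Ye [14] for a family of long step methods, and the bounds of Deza, Nematollahi and Terlaky [5] and Allamigeon et al. [1] for methods that stay near the central path. The closest result that holds for every instance is due to Nesterov and Todd [10]. They showed that the primal-dual central path is within a factor $\sqrt2$ of a shortest path in the barrier metric. Hence, from a central point, steps of bounded local length need $\Omega(\sqrt n)$ iterations per halving of the gap. That argument does not cover line searches, whose steps can be arbitrarily long in this metric.

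We answer the three questions for algorithms that take separate primal and dual steps and never increase the potential. Let $q=n+\sqrt n$. With line searches in any directions, $\Omega(\sqrt n\log\frac1\epsilon)$ primal steps are needed on every linear program whose optimal partition has two parts of size $\Omega(n)$, once $\epsilon\le 2^{-8L}$ and under mild conditions on the start (Theorem 2). On Gaussian programs of proportional dimensions, a bound of this order holds with high probability from the first halving of the gap (Theorem 3). For every $q>n$ we find the best linear *rate* of convergence with line searches (Theorem 4). The same number $w$ turns out to be the best *order* of convergence when steps may overshoot (Theorem 5). Finally, for $q\le 2n$, there are step lengths that give superlinear convergence along the directions of Gonzaga and Todd (Theorem 6). The upper bounds establish the existence of short sequences of steps; we do not claim an algorithm with a better running time.

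Section 2 describes the algorithms and collects facts about the central path. Section 3 treats line searches, Section 4 overshooting steps, and Section 5 overshooting along projected gradients. Section 6 discusses the results and their limits.

We write $'$ for transpose, $\|\cdot\|$ for the Euclidean norm and $\log$ for the natural logarithm. The vector of ones is $\mathbf 1$, the indicator vector of a set $J$ is $\mathbf 1_J$, and $X=\mathrm{diag}(x)$. Quotients and logarithms of vectors are taken componentwise. We put $\psi(r)=r-1-\log r\ge0$.

## 2 The Potential Reduction Algorithms

Let $A$ be an $m\times n$ matrix of rank $m$, and consider

$$(P)\quad \min\{c'x: Ax=b,\ x\ge0\},\qquad (D)\quad \max\{b'y: A'y+s=c,\ s\ge0\}.$$

We assume throughout that a strictly feasible pair $(x^0,s^0)$ is given. Let $B$ be the set of indices $j$ for which $x_j>0$ in some optimal solution, and let $N$ be its complement. We also assume that $B$ and $N$ are nonempty. This excludes only the trivial cases in which $b=0$ or $c'x$ is constant on the feasible set.

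The vector $x$ ranges over a translate of $\ker A$, and $s$ over a translate of $\operatorname{im}A'$. Hence

$$(x-\hat x)'(s-\hat s)=0\tag{1}$$

for any two feasible pairs. Every statement about $x$ has a mirror image about $s$, with $B$ and $N$ interchanged. We denote the duality gap by $z=x's$. For $q=n+\nu$, $\nu>0$, the potential is

$$G(x,s)=q\log x's-\sum_i\log x_i-\sum_i\log s_i .$$

**Definition 1** *A* run *is a sequence of strictly feasible pairs, starting at $(x^0,s^0)$, along which $G$ never increases, and in which each step changes only $x$ (a primal step) or only $s$ (a dual step).*

The algorithms of [6, 7, 16] take primal steps along the scaled projected gradient direction

$$d=-Xu,\qquad u=P_x\Big(\frac qz Xs-\mathbf 1\Big),\tag{2}$$

where $P_x$ is the orthogonal projection onto $\ker AX$. They differ in their dual steps. Gonzaga and Todd use the mirror image of (2). For $\epsilon<z^0$ put

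$$t_\epsilon=\frac{G(x^0,s^0)-n\log n}{\nu}+\log\frac1\epsilon .$$

If the start is on the central path, then $t_\epsilon=\log(z^0/\epsilon)$.

**Theorem 1** [Ye [16], Freund [6], Gonzaga and Todd [7]] *For $\nu=\sqrt n$, each of the three algorithms generates a run in which every step reduces $G$ by at least a positive absolute constant. The gap is at most $\epsilon$ after $O(1+\sqrt n\,t_\epsilon)$ steps.*

The central path $(x(\mu),s(\mu))$ consists of the feasible pairs with $x_is_i=\mu$ for all $i$. It extends analytically to $\mu=0$, and its limit $(\bar x,\bar s)$ is optimal with $\bar x_B>0$ and $\bar s_N>0$ (see Halická [8]). The potential on the path is

$$\Gamma(\mu)=n\log n+\nu\log(n\mu).$$

The primal and dual objective errors on the path are $g_P(\mu)=\bar s'x(\mu)=\mu\sum_{i\in N}\bar s_i/s_i(\mu)$ and $g_D(\mu)=\bar x's(\mu)$. They satisfy

$$g_P+g_D=n\mu,\qquad g_P=|N|\mu+O(\mu^2),\qquad g_D=|B|\mu+O(\mu^2).\tag{3}$$

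Differentiating $x_is_i=\mu$ gives $\mu X^{-1}\dot x=P_x\mathbf 1$. Therefore $\dot g_P=\|P_x\mathbf 1\|^2$ and $\frac{d}{d\mu}\sum_i\log x_i=\dot g_P/\mu$. Since $P_x\mathbf 1=P_xXc/\mu\ne0$, we obtain for every fixed feasible $s>0$

$$\frac{d}{d\mu}G(x(\mu),s)=\Big(\frac{q}{s'x(\mu)}-\frac1\mu\Big)\dot g_P(\mu),\qquad 0<\dot g_P\le n.\tag{4}$$

The following facts are standard.

**Proposition 1** *a) For a strictly feasible pair and $\mu=z/n$,*

$$G(x,s)-\Gamma(\mu)=\sum_i\psi\Big(\frac{x_i}{x_i(\mu)}\Big)+\sum_i\psi\Big(\frac{s_i}{s_i(\mu)}\Big)\ge0 .$$

*b) We have $z=\bar s'x+\bar x's$. There is a constant $C$ such that, at every point of every run, $z$ and all coordinates are at most $C$, and*

$$x_i\le C\,\bar s'x\quad(i\in N),\qquad s_j\le C\,\bar x's\quad(j\in B).$$

**Proof**

By (1), the $2n$ ratios in part (a) sum to $2n$, which gives the identity. It follows that $z$ is bounded on runs. By (1) again, $x's^0+s'x^0=z+z^0$, which bounds the coordinates, and $z=\bar s'x+\bar x's$. The last two inequalities hold because $\bar s_N>0$ and $\bar x_B>0$. □

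## 3 On the complexity with line searches

For a primal step from $x$ to $x^+$ let $\varphi(\tau)=G(x+\tau(x^+-x),s)$. Define $\varphi$ in the same way for a dual step.

**Definition 2** *A step* overshoots *if $\varphi'(1)>0$.*

An exact line search in any direction has $\varphi'(1)=0$, and so does exact minimization over any affine subspace of the primal or of the dual variables. Such steps do not overshoot. Our lower bounds are obtained as follows.

1. A step that does not overshoot must decrease $G$ by at least a fixed convex function of the change in $\log x$.
2. The total decrease available on the way to a given gap is limited by Proposition 1(a).
3. By convexity, changing the ratios between many coordinates in few steps would exceed this limit.

For $\ell\in\mathbb R^n$ define the convex functions

$$F(\ell)=\log\frac{\nu+\sum_i e^{\ell_i}}{q},\qquad \Phi(\ell)=qF(\ell)-\sum_i\ell_i .$$

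If $\ell=\log r$ and $M=(\nu+\sum_i r_i)/q$, then

$$\Phi(\ell)=\sum_i\psi(r_i/M)+\nu\psi(1/M)\le\sum_i\psi(r_i).\tag{5}$$

The equality is a direct expansion, and the inequality follows from $\log M\le M-1$. In particular $\Phi(\ell)>0$ for $\ell\neq0$.

**Proposition 2** *Let $(x,s)$ and $(x^+,s)$ be strictly feasible, with gaps $z$ and $z^+$, and let $\ell=\log(x/x^+)$. The following are equivalent:*

$$\varphi'(1)\le0;\qquad \log(z/z^+)\ge F(\ell);\qquad G(x,s)-G(x^+,s)\ge\Phi(\ell).$$

**Proof**

Put $r=x/x^+$ and $\rho=z/z^+$. Then

$$\varphi'(1)=q(1-\rho)-\sum_i(1-r_i)=q(M-\rho),$$

$$G(x,s)-G(x^+,s)=q\log\rho-\sum_i\ell_i=\Phi(\ell)+q\log(\rho/M).$$

Each of the three conditions says that $\rho\ge M$. □

Thus a stationary point of $G(\cdot,s)$ on a line, or on the whole feasible set, is the unique minimizer there. A step overshoots exactly when it passes the minimizer on its line. The usual fixed steps do not do so either.

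**Proposition 3** *For the direction (2) with $u\ne0$, and $0\le\alpha<1$,*

$$\frac{d}{d\alpha}G\Big(x+\alpha\frac{d}{\|u\|},s\Big)\le-\|u\|+\frac{\alpha}{1-\alpha}.$$

**Proof**

The derivative at $\alpha=0$ is $-\|u\|$. The term $q\log z$ is concave in $\alpha$. With $\hat u=u/\|u\|$, the derivative of the barrier term grows by $\alpha\sum_i\hat u_i^2/(1-\alpha\hat u_i)\le\alpha/(1-\alpha)$. □

So if primal steps are taken only when $\|u\|\ge\gamma$, a fixed step $\alpha\le\gamma/(1+\gamma)$ never overshoots. This covers both choices $(\alpha,\gamma)=(1/6,\,0.22)$ and $(0.186,\,0.254)$ in [2].

**Proposition 4** *Suppose that a run ends with gap $n\mu$ and has $K$ primal steps, none of which overshoots. Let $\ell=\log(x^0/x(\mu))$ and $E=G(x^0,s^0)-\Gamma(\mu)$. Then*

$$(K+1)\,\Phi\Big(\frac{\ell}{K+1}\Big)\le E.\tag{6}$$

*If the $h$-th largest entry of $\ell$ exceeds the $h$-th smallest by at least $T>0$, then*

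$$K+1\ge\frac{hT^2}{4E}-\frac T2.\tag{7}$$

**Proof**

Let $\ell^1,\dots,\ell^K$ be the vectors $\log(x/x^+)$ of the primal steps. Let $(x,s)$ be the last pair, and put $\ell^{K+1}=\log(x/x(\mu))$. These $K+1$ vectors sum to $\ell$. Dual steps do not increase $G$, so Proposition 2 gives

$$\sum_{j\le K}\Phi(\ell^j)\le G(x^0,s^0)-G(x,s).$$

By (5) and Proposition 1(a), $\Phi(\ell^{K+1})\le G(x,s)-\Gamma(\mu)$. Adding these and using the convexity of $\Phi$ proves (6).

For positive $r_1,r_2$ we have $r_1+r_2-2\ge2\log\frac{r_1+r_2}2$, and hence

$$\psi(r_1)+\psi(r_2)\ge2\log\cosh\Big(\frac12\log\frac{r_1}{r_2}\Big).$$

For $y\ge0$, integrating $\tanh y\ge y/(1+y)$ gives $\log\cosh y\ge y^2/(2+2y)$. Now pair the $h$ largest entries of $\ell$ with the $h$ smallest, and use the equality in (5). With $k=K+1$,

$$E\ge k\,\Phi(\ell/k)\ge2kh\log\cosh\frac{T}{2k}\ge\frac{hT^2}{4k+2T}.$$

This is (7). □

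The dual steps in this proposition are arbitrary, provided that they do not increase $G$. We can now bound the number of primal steps on any given linear program.

**Theorem 2** *Let $A,b,c$ be integral. Suppose that $2^L$ bounds $n$, the absolute values of all subdeterminants of $A$, and all ratios $x^0_i/x^0_j$. Suppose also that $G(x^0,s^0)\le C\nu L$ with $C\ge0$. If $\epsilon\le2^{-8L}$, then every run that reaches gap at most $\epsilon$ with $K$ primal steps, none overshooting, satisfies*

$$K+1\ge\Big(\frac{\min(|B|,|N|)}{16(1+C)\nu}-\frac14\Big)\log\frac1\epsilon .$$

**Proof**

Let $z=n\mu\le\epsilon$ be the final gap. The optimal faces are bounded, and the nonzero coordinates of their vertices are at least $2^{-L}$ by Cramer's rule.

For $j\in B$ take an optimal vertex $x^*$ with $x_j^*>0$. From $s_j(\mu)x_j^*\le s(\mu)'x^*\le n\mu$ we get $x_j(\mu)\ge x_j^*/n\ge2^{-2L}$. For $i\in N$ take a dual optimal vertex with $s_i^*>0$. From $x_i(\mu)s_i^*\le z$ we get $x_i(\mu)\le2^Lz$. Therefore

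$$\ell_i-\ell_j\ge\log\frac{2^{-4L}}{z}\ge\frac12\log\frac1z\qquad(i\in N,\ j\in B).$$

Moreover $E\le C\nu L+\nu\log\frac1z\le(1+C)\nu\log\frac1z$. Applying (7) with $h=\min(|B|,|N|)$ and $T=\frac12\log\frac1z$ gives the claim with $z$ in place of $\epsilon$. If the coefficient is positive we may replace $z$ by $\epsilon$. Otherwise there is nothing to prove. □

**Corollary 1** *Fix $\kappa>0$ and $C$, and let $\nu=\sqrt n$ with $n$ sufficiently large. On every instance as in Theorem 2 with $\min(|B|,|N|)\ge\kappa n$, the three algorithms with exact line searches take $\Theta(\sqrt nL)$ steps to reach the gap $2^{-8L}$. No other search directions improve this order.*

For a nondegenerate program $|B|=m$, so the condition is just $\kappa n\le m\le(1-\kappa)n$.

One might suspect that the slow progress is confined to very small gaps. We show that on a random program it is present from the start. We use a model of Todd [12]: the entries of $A$ are independent standard Gaussians, $b=A\mathbf 1$, $c=\mathbf 1$, and $x^0=s^0=\mathbf 1$. The next proposition is a standard union bound for random subspaces.

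**Proposition 5** *For each $\kappa\in(0,\frac12]$ there is $\beta\in(0,1)$ such that, if $\kappa n\le m\le(1-\kappa)n$, the following holds with probability at least $1-2^{-n}$. No vector $v$ in $\ker A$ or in $\operatorname{im}A'$ has $|v_i-1|\le\beta$ for all but at most $\beta n$ indices.*

**Proof**

We use [4, Lemma 2.2]: for $p<1$, the projection of a fixed unit vector of $\mathbb R^k$ onto a uniformly random $j$-dimensional subspace has squared length at most $pj/k$ with probability at most $(ep)^{j/2}$. Choose $\beta\le\kappa/2$ so small that $p=2\beta^2/\kappa$ satisfies $(ep)^{\kappa/4}\le1/8$.

Each of the two subspaces is distributed as the column space of a Gaussian matrix with at most $(1-\kappa)n$ columns. Fix one of them and a set $J$ of at least $(1-\beta)n$ indices. The coordinate projection of the subspace to $\mathbb R^J$ is uniformly distributed, with codimension $j\ge\kappa n/2$. If it contains a vector with all entries within $\beta$ of $1$, then the unit vector along $\mathbf 1_J$ is at squared distance at most $\beta^2\le pj/|J|$ from it. This has probability at most $8^{-n}$. There are at most $2\cdot2^n$ choices of the subspace and $J$. □

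**Theorem 3** *In the Gaussian model with $\kappa n\le m\le(1-\kappa)n$, let $\beta$ be as in Proposition 5. With probability at least $1-2^{-n}$, for all $\nu>0$ and all $\epsilon<n$, every run that reaches gap at most $\epsilon$ with $K$ primal steps, none overshooting, satisfies*

$$K+1\ge\Big(\frac{\beta^3n}{32\nu}-\frac\beta4\Big)\log\frac n\epsilon .$$

**Proof**

Assume the event of Proposition 5. Write the final gap as $n\mu$ with $\mu=e^{-t}$, so that $t\ge\log(n/\epsilon)$ and $E=\nu t$. Let $h=\lceil\beta n/2\rceil$. Let $a_1\le a_2$ be the $h$-th smallest and $h$-th largest entries of $x(\mu)$, and put $T_0=\log(a_2/a_1)$. By (7), it suffices to show that $T_0\ge\beta t/2$.

The corresponding entries of $s(\mu)$ are $\mu/a_2$ and $\mu/a_1$, which have the same ratio. One of the two pairs has product at most $\mu$. Proposition 5 is symmetric, so we may assume that $g=\sqrt{a_1a_2}\le e^{-t/2}$.

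The vector $(\mathbf 1-x(\mu))/(1-a_1)$ lies in $\ker A$. All but at most $2(h-1)\le\beta n$ of its entries are within $(a_2-a_1)/(1-a_1)$ of $1$. Hence

$$\beta(1-g)\le\beta(1-a_1)<a_2-a_1=2g\sinh(T_0/2)\le2g\,(e^{T_0/2}-1).$$

It follows that $e^{T_0/2}\ge1+\frac\beta2(e^{t/2}-1)\ge e^{\beta t/4}$, where the last step uses the convexity of the exponential. □

For $\nu=\sqrt n$, large $n$ and $\epsilon\le n/2$, this matches Theorem 1. The typical number of steps in this model therefore has the same order as the worst case.

We end this section with the exact rate on each instance. Put

$$w_B=1+\frac{\nu}{|B|},\qquad w_N=1+\frac{\nu}{|N|},\qquad w=w_Bw_N .$$

Let $R_0(\epsilon)$ be the least $k$ such that some run with at most $k$ primal and at most $k$ dual steps, none overshooting, reaches gap at most $\epsilon$. From now on, constants may depend on the program, the starting point and $\nu$, unless they are called absolute.

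**Theorem 4** *As $\epsilon\to0$,*

$$R_0(\epsilon)=\log_w\frac1\epsilon+O(1).$$

*The bound is attained with exact line searches.*

**Proof**

For the lower bound, add steps of length zero until there are exactly $k$ of each kind. Let $(x,s)$ be the last pair and $t=\log(z^0/z)$. Sum the second condition of Proposition 2 over all steps. By the convexity of $F$,

$$t\ge kF\Big(\frac1k\log\frac{x^0}{x}\Big)+kF\Big(\frac1k\log\frac{s^0}{s}\Big).$$

Proposition 1(b) gives $\log(x^0/x)\ge t\mathbf 1_N-C\mathbf 1$ and $\log(s^0/s)\ge t\mathbf 1_B-C\mathbf 1$ for some constant $C\geq 0$. The function $F$ is increasing in each argument, and $F(\ell-a\mathbf 1)\ge F(\ell)-a$ for $a\ge0$. Hence $kf(t/k)\le2C$, where

$$f(a)=\log\frac{\nu+|B|+|N|e^a}{q}+\log\frac{\nu+|N|+|B|e^a}{q}-a .$$

At $e^a=w$ the two fractions equal $w_B$ and $w_N$. Thus $f(\log w)=0$, and

$$f'(\log w)=\frac{\nu+|N|}{q}+\frac{\nu+|B|}{q}-1=\frac\nu q .$$

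Since $f$ is convex, $f(a)\ge\frac\nu q(a-\log w)$. This yields $t\le k\log w+2Cq/\nu$.

For the upper bound, fix a feasible $s>0$. By (3) and (4), $q\mu-g_P(\mu)$ increases from $0$ to $\infty$. So there is a unique $\mu$ with $q\mu-g_P(\mu)=\bar x's$, that is, with $s'x(\mu)=q\mu$. The gradient of $G(\cdot,s)$ at this point $x(\mu)$ is $(s-s(\mu))/\mu$, which is orthogonal to $\ker A$. Hence $x(\mu)$ minimizes $G(\cdot,s)$, and the step to it is an exact line search.

Minimize alternately over $x$ and over $s$. This gives points $x(\mu_1),s(\mu_2),x(\mu_3),\dots$, with gap $q\mu_k$ after step $k$. By (3), if step $k+1$ is dual, then

$$\nu\mu_{k+1}+g_P(\mu_{k+1})=g_P(\mu_k).$$

If it is primal, the same holds with $g_D$. So $\mu_k$ decreases, and its limit must be zero. By (3), the ratio $\mu_k/\mu_{k+1}$ is alternately $w_N+O(\mu_k)$ and $w_B+O(\mu_k)$. The decrease is therefore geometric, the error terms are summable, and $\mu_{2k}=O(w^{-k})$. □

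For example, if $|B|=|N|=n/2$ and $\nu=\sqrt n$, then $w=(1+2/\sqrt n)^2$, and the coefficient of $\log\frac1\epsilon$ is asymptotic to $\sqrt n/4$.

## 4 On the complexity with overshooting

A line search uses up all the decrease of $G$ that is available on its line. We now construct a run that uses only a small part of it, by going almost to the far end of the level set. The idea is akin to successive over-relaxation for linear systems (Young [18]). The primal and dual solutions pass each other along the central path, in longer and longer steps.

**Proposition 6** *Let $\delta=\nu^2/(2q)$. There are $\mu_1>\mu_2>\cdots$ such that the steps to $x(\mu_1),s(\mu_2),x(\mu_3),\dots$ form a run with the following properties.*

*a) Every step after the first reduces $G$ by exactly $\delta$.*

*b) The numbers $\tau_k=\log(\mu_k/\mu_{k+1})$ are bounded below by a geometrically growing sequence.*

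*c) If $\nu\le n$, the gap is at most $\epsilon$ after*

$$O\Big(1+\frac n\nu\log\Big(1+\sqrt{\nu t_\epsilon/n}\Big)\Big)$$

*steps, with an absolute constant.*

**Proof**

Let $G_k$ and $z_k$ be the potential and the gap after step $k$. The first step minimizes $G(\cdot,s^0)$, so $z_1=q\mu_1$. We maintain the inequality $z_k\ge q\mu_k$. By Proposition 1(a), it implies

$$G_k\ge\Gamma(\mu_k)+\nu\log(q/n)\ge\Gamma(\mu_k)+2\delta.\tag{8}$$

Suppose that step $k+1$ is primal; the other case is the mirror image. The function $H(\mu)=G(x(\mu),s(\mu_k))$ equals $\Gamma(\mu_k)$ at $\mu_k$. It tends to infinity as $\mu\to0$, because $x_N(\mu)\to0$ while the gap tends to $g_D(\mu_k)>0$. By (8), the equation $H(\mu)=G_k-\delta$ has a smallest solution $\mu_{k+1}\in(0,\mu_k)$. There $H'\le0$, so (4) gives $z_{k+1}\ge q\mu_{k+1}$. This defines the run and proves (a).

Put $Y_k=(G_k-\delta-\Gamma(\mu_k))/n$, so that $Y_k\ge\delta/n$. For $\mu\le\mu_k$ we have $s(\mu_k)'x(\mu)\le n\mu_k$. Hence, by (4),

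$$Y_k=\frac{H(\mu_{k+1})-H(\mu_k)}{n}\le\int_{\mu_{k+1}}^{\mu_k}\Big(\frac1\mu-\frac1{\mu_k}\Big)d\mu=\tau_k-1+e^{-\tau_k}.$$

Therefore $\tau_k\ge\max(Y_k,\sqrt{2Y_k})$. In particular $\tau_k\ge\nu/q$, that is, $\delta\le\nu\tau_k/2$. With $\lambda=\nu/n$,

$$Y_{k+1}=Y_k+\frac{\nu\tau_k-\delta}{n}\ge Y_k+\frac{\lambda\tau_k}{2}\ge\Big(1+\frac\lambda2\Big)Y_k .$$

This proves (b).

For (c), put $U_k=\lambda\log(\mu_1/\mu_k)$. The last display gives $Y_k\ge U_k/2$, so

$$U_{k+1}\ge U_k+\lambda\max\big(U_k/2,\sqrt{U_k}\big),\qquad U_2\ge\lambda^2/2 .$$

For $k\ge2$, each step thus increases $\sqrt{U_k}$ by at least $\lambda/3$ and multiplies $U_k$ by at least $1+\lambda/2$. So $U_k\ge\lambda t_\epsilon$ within the stated number of steps. By (8), $\Gamma(\mu_1)\le G(x^0,s^0)$, which says that $\log(n\mu_1/\epsilon)\le t_\epsilon$. At that point $z_{k+1}\le n\mu_k\le\epsilon$. □

For $\nu=\sqrt n$ we have $\delta\ge1/4$, so this run also reduces $G$ by a constant per step. From a central point it halves the gap in $O(n^{1/4})$ steps, against the $\Omega(\sqrt n)$ of Theorem 3. When $t_\epsilon=O(L)$ it takes $O(\sqrt n\log L)$ steps, against the $\Omega(\sqrt nL)$ of Corollary 1.

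Define $R(\epsilon)$ like $R_0(\epsilon)$, but with overshooting allowed.

**Theorem 5** *As $\epsilon\to0$,*

$$R(\epsilon)=\log_w\log\frac1\epsilon+O(1).$$

**Proof**

Let $a_P=-\log\bar s'x$ and $a_D=-\log\bar x's$. By Proposition 1(b), every point of every run satisfies

$$G(x^0,s^0)\ge G(x,s)\ge-q\min(a_P,a_D)+|N|a_P+|B|a_D-O(1).$$

Hence $a_P\le w_Na_D+O(1)$ and $a_D\le w_Ba_P+O(1)$. For a sufficiently large constant $C$, the numbers $a_P+C$ and $a_D+C$ are positive and

$$a_P+C\le w_N(a_D+C),\qquad a_D+C\le w_B(a_P+C).$$

A primal step leaves $a_D$ unchanged, so it multiplies $a_P+C$ by at most $w$. A dual step leaves $a_P$ unchanged. After $k$ primal steps, therefore, $\log(1/z)\le a_P=O(w^k)$. This is the lower bound.

For the upper bound, take the run of Proposition 6 and put $a_k=\log(1/\mu_k)$. If step $k+1$ is primal, then $g_D(\mu_k)\le z_{k+1}\le n\mu_k$, and so

$$G_1-k\delta=G_{k+1}=-qa_k+|N|a_{k+1}+|B|a_k+O(1).$$

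Thus $a_{k+1}=w_Na_k+O(k)$. For a dual step, $a_{k+1}=w_Ba_k+O(k)$. By Proposition 6(b), the relative errors $O(k/a_k)$ are summable over large $k$. Hence $a_{2k}=\Omega(w^k)$, and $z_{2k+1}\le ne^{-a_{2k}}$. □

## 5 On overshooting along projected gradients

The run of Section 4 needs directions that point to the central path. We now show that the directions (2) suffice for an exponential saving. Besides long steps, we use steps of a special length that square the error in the small coordinates. Tsuchiya and Monteiro [15] used such steps to make the affine scaling algorithm superlinear. In this section $\lambda=\nu/n\le1$.

We first introduce coordinates near $\bar x$. Let $V=\{v\in\mathbb R^N:A_Nv\in\operatorname{im}A_B\}$, and fix a linear map $W:V\to\mathbb R^B$ with $A_BWv=-A_Nv$. The vector $\bar v=\mathbf 1/\bar s_N=\lim_{\mu\to0}x_N(\mu)/\mu$ lies in $V$. Every strictly feasible $x$ can be written uniquely as

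$$x_N=\pi(\bar v+\xi),\qquad x_B=\bar x_B+\zeta+Wx_N,$$

where $\pi=\bar s'x/|N|$, $\xi\in V$, $\bar s_N'\xi=0$ and $\zeta\in\ker A_B$.

Let $\tilde\pi,\tilde\xi,\tilde\zeta$ be the mirror coordinates of $s$, and let $\omega$ be the largest of the norms of these six quantities. Then $z=|N|\pi+|B|\tilde\pi$. If $\pi,\tilde\pi>0$ and $\omega$ is small, the pair is strictly feasible and

$$G=\hat G(\pi,\tilde\pi)+O(\omega),\qquad \hat G=q\log(|N|\pi+|B|\tilde\pi)-|N|\log\pi-|B|\log\tilde\pi .\tag{9}$$

Put $\theta=q\pi/z$. Then $\theta\le q/|N|$, and $\theta\ge1+\lambda$ whenever $\pi\ge\tilde\pi$.

**Proposition 7** *Let $\omega$ be small, let $x^+=x+\alpha d$ with $d$ as in (2) and $0\le\alpha\le2/\lambda$, and put $\eta=\|\xi\|^2+\pi$. Then*

$$\pi^+/\pi=1-\alpha\big(\theta-1+O(\eta)\big),$$

*where the error term does not depend on $\alpha$. If $\pi^+>0$, then also*

$$(\pi^+/\pi)\,\xi^+=\big(1-\alpha(2\theta-1)\big)\xi+O(\eta),\qquad \zeta^+=(1-\alpha)\zeta+O(\|\zeta\|^2+\pi).$$

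**Proof**

Hold $z$ and $\pi$ fixed. Since $s-\bar s\in\operatorname{im}A'$, the vector $d$ is the Newton direction for $(q/z)\bar s'x-\sum_i\log x_i$ on $Ax=b$. In the affine coordinates $v=x_N/\pi\in V$ and $\zeta\in\ker A_B$, this function is, up to a constant,

$$\theta\bar s_N'v-\sum_{i\in N}\log v_i-\sum_{j\in B}\log(\bar x_B+\zeta+\pi Wv)_j .$$

Its Newton direction $(d_v,d_\zeta)$ depends smoothly on $(v,\zeta,\theta,\pi)$, including at $\pi=0$. Setting $\pi=0$ changes the direction by $O(\pi)$ and separates the variables.

The part in $v$ has Hessian $Q=\mathrm{diag}(v_i^{-2})$. At $v=\bar v+\xi$ we have $\mathbf 1/v=Qv$ and $\bar s_N=\mathbf 1/(v-\xi)=Q(v+\xi)+O(\|\xi\|^2)$. Since $v,\xi\in V$,

$$d_v=v-\theta(v+\xi)+O(\eta)=-(\theta-1)\bar v-(2\theta-1)\xi+O(\eta).$$

The part in $\zeta$ is minimized at $\zeta=0$, because $\mathbf 1/\bar x_B=\lim s_B(\mu)/\mu$ lies in $\operatorname{im}A_B'$. Hence $d_\zeta=-\zeta+O(\|\zeta\|^2+\pi)$. Splitting $v+\alpha d_v$ into a multiple of $\bar v$ and a vector orthogonal to $\bar s_N$ gives the formulas. □

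**Theorem 6** *Let $\nu\le n$. There is a run, all of whose steps are nonnegative multiples of the direction (2) or of its mirror image, that reaches gap at most $\epsilon$ within*

$$C_0\,\frac n\nu\,\log\log\frac1\epsilon+C_1$$

*steps, for all small $\epsilon$. The constant $C_0$ is absolute, and $C_1$ depends on the program, the starting point and $\nu$.*

**Proof**

The run has three phases. The first two are finite and do not depend on $\epsilon$.

*Phase 1: approaching the central path.* Fix $s$ and repeat primal steps along (2) with exact line searches. The gap stays above $\bar x's>0$. By Proposition 1(b) and the bound on $G$, the iterates therefore stay in a compact set of strictly feasible points. Proposition 3 then forces $u\to0$, so the iterates converge to the unique minimizer of $G(\cdot,s)$. This minimizer depends continuously on $s$, and the mirror statements hold for dual steps.

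Finitely many such steps can therefore approximate, as closely as we wish, any given pair of the alternating minimization in Theorem 4. On the central path $\pi=\mu+O(\mu^2)$ and $\xi,\zeta=O(\mu)$. So we can reach pairs with $\tilde\pi$ arbitrarily small, $\pi/\tilde\pi$ arbitrarily close to $w_N$, and $\omega=O(\tilde\pi)$.

*Phase 2: separating $\pi$ and $\tilde\pi$.* Consider the model program $\min\{\sum_{i\in N}x_i: x_B=\mathbf 1,\ x\ge0\}$. Its potential at $(x(\pi),s(\tilde\pi))$ is exactly $\hat G(\pi,\tilde\pi)$. If $\pi/\tilde\pi=w_N$, then $z=q\tilde\pi$, so the construction of Proposition 6 can be continued from this pair. Each of its steps moves the larger of $\pi,\tilde\pi$ below the smaller and reduces $\hat G$ by $\delta$. The ratio of the larger to the smaller tends to infinity.

Given $\Lambda$, fix a finite number of model steps after which $\log(\pi/\tilde\pi)>\Lambda$. Imitate them on the actual program, choosing $\alpha$ so that $\pi$ or $\tilde\pi$ shrinks by the same factor as in the model. Since $\theta\ge1+\lambda$, Proposition 7 shows that for small $\omega$ this requires $0\le\alpha\le2/\lambda$. It also shows that each step multiplies $\omega$ by at most a constant depending on $\Lambda$.

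The change in $\hat G$ depends only on ratios, and does so continuously. By (9), each step reduces $G$ if Phase 1 was carried far enough. We thus reach pairs with $\log(\pi/\tilde\pi)$ in a fixed bounded interval above $\Lambda$, with $\omega=O_\Lambda(\tilde\pi)$, and with $\tilde\pi$ as small as we wish.

*Phase 3: superlinear convergence.* We alternate primal and dual cycles of three steps. A primal cycle starts from a pair at which $\sigma=|B|\log(\pi/\tilde\pi)$ is large. It takes two steps with $\alpha=1/(2\theta-1)$, recomputing $\theta$ each time. It then takes one long step, to the value $\pi^+$ given by

$$|N|\log(\tilde\pi/\pi^+)=(1+\lambda/5)\sigma .$$

A dual cycle is the mirror image, so $\sigma$ grows by the factor $1+\lambda/5$ in each cycle.

Choose first $\Lambda$ large, then $\omega_0>0$ small, and then the initial $\pi,\tilde\pi$ sufficiently small. We claim that at the start of every cycle

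$$\|\xi\|\le\pi^{1/4},\qquad\|\tilde\xi\|\le\tilde\pi^{1/4},\qquad\|\zeta\|,\|\tilde\zeta\|\le\omega_0 .\tag{10}$$

This holds at the end of Phase 2. By symmetry it suffices to check a primal cycle. Let $\pi$ and $\pi^+$ denote the values at its beginning and end.

The decrease of $\log\pi$ grows by the factor $(1+\lambda/5)^2<3/2$ from one primal cycle to the next. In the first cycle it is at most $\frac12\log(1/\pi)$, by our choice of the initial values. By induction the same holds in every cycle, that is, $\pi^+\ge\pi^{3/2}$.

By Proposition 7, each of the first two steps multiplies $\pi$ by $\theta/(2\theta-1)+O(\eta)$. This factor lies between $1/3$ and a constant less than $1$. These steps also cancel the linear term in $\xi$. So $\|\xi\|=O(\pi^{1/2})$ after the first and $\|\xi\|=O(\pi)$ after the second. The long step has $\alpha\le2/\lambda$ and gives

$$\|\xi^+\|=O(\pi^2/\pi^+)=O\big((\pi^+)^{1/3}\big),$$

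which is at most $(\pi^+)^{1/4}$.

For large $\Lambda$, the value of $\theta$ before each of the three steps is close to $\theta_*=q/|N|>1$, and the long step has $\alpha$ close to $1/(\theta_*-1)$. The product of the three factors $|1-\alpha|$ is then close to

$$\frac{4(\theta_*-1)\,|\theta_*-2|}{(2\theta_*-1)^2}.$$

This number is less than $1$: its numerator is at most $1$ if $\theta_*\le2$, and less than $(2\theta_*-2)^2$ otherwise. Hence the cycle ends with $\|\zeta^+\|\le r\omega_0+O(\omega_0^2+\pi)$ for a fixed $r<1$, which is at most $\omega_0$. This proves (10). It also shows that $\omega=O(\omega_0)$ throughout the cycle, so all the points are strictly feasible.

It remains to check that $G$ decreases. While $\pi\ge\tilde\pi$ we have $\partial\hat G/\partial\log\pi=|N|(\theta-1)\ge\lambda$. So each of the first two steps reduces $\hat G$ by at least a positive constant independent of $\Lambda$ and $\omega_0$. The long step changes $\hat G$ from

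$$\nu\log\tilde\pi+(1+\nu/|B|)\sigma+O(1)\quad\text{to}\quad\nu\log\tilde\pi+(1+\lambda/5)\sigma+O(1).$$

The decrease is at least $\frac45\lambda\sigma-O(1)\ge1$. By (9), all three steps reduce $G$ when $\omega_0$ is small.

After $j\ge2$ cycles, both $\log(1/\pi)$ and $\log(1/\tilde\pi)$ are $\Omega((1+\lambda/5)^j)$. Since $z=|N|\pi+|B|\tilde\pi$, the theorem follows. □

By Theorem 4, the same directions with line searches need $\Omega(\log\frac1\epsilon)$ steps, in whatever order the primal and dual steps are taken.

## 6 Reflections

Bertsimas and Luo asked why the factor $\sqrt n$ appears in the complexity of these algorithms. Proposition 4 gives an answer that does not depend on the directions or on the form of the dual step. Halving the gap from a central point makes a potential decrease of order $\nu$ available. Changing the relative sizes of a constant fraction of the coordinates by a constant factor, in $K$ steps without overshooting, uses a decrease of order at least $n/K$. So $K=\Omega(n/\nu)$. An analysis that guarantees a constant decrease per step gives $K=O(\nu)$, and the two bounds meet at $\nu=\sqrt n$.

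They also conjectured that any use of the logarithmic barrier forces $\Omega(\sqrt nL)$ iterations in the worst case. Corollary 1 proves a version of this for separate steps with line searches in arbitrary directions. Proposition 6 shows that the requirement of a constant decrease of $G$ does not force it. This does not refute the conjecture for algorithms with inexpensive steps, since that run uses exact points of the central path.

The lower bounds have limits. They concern the duality gap, and a rounding procedure may find an optimal solution before the gap is small. They need separate steps: methods that move $x$ and $s$ together can converge quadratically, as Ye et al. [17] showed. The factor $\sqrt n$ in Corollary 1 also needs a balanced partition. The first example of [2] has $|B|=|N|$. The second has $|N|=1$, so $w>\sqrt n$ when $\nu=\sqrt n$, and its difficulty comes from the particular dual step of Ye's algorithm.

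Two problems remain open. The step lengths of Theorem 6 use information about the optimal faces, and we have no useful bound on $C_1$. Is there a computable step length rule for the directions (2) that keeps the $O(\sqrt nL)$ bound and converges superlinearly on every instance? And can inexpensive overshooting steps attain the $O(n^{1/4})$ steps of Proposition 6 for the first halving of the gap on Gaussian programs?
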